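# A short proof of posterior concentration for the empirical $G$-Wishart prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Gaussian precision matrix can be estimated by mixing $G$-Wishart priors, each centered at a sieve maximum likelihood estimator. The main theorem of Liu and Martin (2019) says that the resulting posterior concentrates at the graphical lasso rate when the true graph is decomposable. We give a short, self-contained proof that applies to every true graph. The marginal likelihood is bounded by translating the cone of precision matrices into itself and rescaling, so no $G$-Wishart integral is ever evaluated. We also show by counterexample that the original statement needs two qualifications: its Hellinger assertion is not uniform over the entire cone, and the shape parameter cannot approach 2 arbitrarily fast.

*Keywords and phrases:* empirical Bayes; fractional likelihood; non-decomposable graph; posterior convergence rate; precision matrix.

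## 1 Introduction

When many variables are measured together, one often wants to know which of them interact directly. For a $p$-dimensional Gaussian vector, the answer is the graph $G$ formed by the nonzero off-diagonal entries of the precision matrix $\Omega$. If the true graph $G^\star$ has few edges, then $n$ observations determine $\Omega$ quite accurately. In particular, Rothman et al. (2008) obtained the Frobenius rate $\{n^{-1}(p+|G^\star|)\log p\}^{1/2}$ for the graphical lasso.

On the Bayesian side, Banerjee and Ghosal (2015) reached this rate with an entrywise prior. The conjugate alternative is the $G$-Wishart prior, whose normalizing constant is simple for decomposable graphs and complicated otherwise (Uhler et al. 2018). Much of its theory therefore relies on decomposability. Xiang et al. (2015) treated a known decomposable graph, while Niu et al. (2021) and Lee and Cao (2021) studied priors over decomposable graphs. Liu and Martin (2019) put a prior on all graphs, let the data choose the mode of each $G$-Wishart component, and derived the graphical lasso rate for decomposable $G^\star$. Theirs is the only proof of that theorem known to us.

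Its difficult step is a lower bound on the marginal likelihood of $G^\star$. That step uses a perfect elimination ordering, the distribution of the Cholesky factor found by Xiang et al. (2015), and Stirling's approximation to a product of gamma functions. We replace all of this with the substitution $\Omega=\Omega^\star+W$, where $\Omega^\star$ is the true precision matrix and $W$ is positive definite. The determinant of $\Omega^\star+W$ exceeds those of both summands. One comparison handles the likelihood and the other handles the prior. Two traces remain to be bounded, and the first-order condition for the prior center bounds them together. Decomposability never enters, which settles a question raised in Section 3.4 of Liu and Martin (2019).

The other ingredients have precedents. We keep Liu and Martin's separation of the posterior into a numerator and a denominator, as well as their scaling bound on the prior density. Using a fractional likelihood to avoid constructing tests goes back to Walker and Hjort (2001); see also Bhattacharya et al. (2019). A shift to the true parameter was used by Castillo et al. (2015) to bound the denominator for Laplace priors in regression. Our comparison of the Hellinger and Frobenius distances is a version of Lemma A.1 in Banerjee and Ghosal (2015). Everything we need from these sources is proved below.

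Section 2 describes the model. Section 3 states the theorem and compares it with the original formulation, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model specification

### 2.1 Likelihood

Let $G$ be a graph on $\{1,\ldots,p\}$ with $|G|$ edges. Denote by $\mathcal P_G$ the set of positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. This is an open convex cone in a linear space of dimension $p+|G|$, and $d\Omega$ is Lebesgue measure on that space. For symmetric matrices, $|A|$ is the determinant, and $A\preceq B$ means that $B-A$ is positive semidefinite.

The observations $X_1,\ldots,X_n$ are independent, each with the $\mathsf N_p(0,\Omega^{-1})$ density $p_\Omega$. With $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$, the likelihood is
$$
L_n(\Omega)\propto|\Omega|^{n/2}\exp\{-\tfrac n2\operatorname{tr}(\widehat\Sigma\Omega)\}.
$$

### 2.2 Prior

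The prior is that of Liu and Martin (2019). Graphs receive mass $\pi(G)\propto p^{-a|G|}$. For a deterministic $\xi_n\ge1$, define the sieve
$$
\Theta_n(G)=\{\Omega\in\mathcal P_G:\ \xi_n^{-1}I\preceq\Omega\preceq\xi_nI\}.
$$
It is compact and convex and contains $I$, so the strictly concave function $\log L_n$ has a unique maximizer $\widehat\Omega_G$ on it.

Take a shape parameter $\delta>2$, put $b=(\delta-2)/2$, and for positive definite $A$ let
$$
J_G(A)=\int_{\mathcal P_G}|\Omega|^be^{-\operatorname{tr}(A\Omega)}\,d\Omega .
$$
The integral is finite because $\operatorname{tr}(A\Omega)\ge\lambda_{\min}(A)\|\Omega\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Given $G$, the empirical prior is the $G$-Wishart distribution $\mathsf W_G(\delta,(\delta-2)\widehat\Omega_G^{-1})$, which has density
$$
\pi_n(\Omega\mid G)=\frac{|\Omega|^b\exp\{-b\operatorname{tr}(\widehat\Omega_G^{-1}\Omega)\}}{J_G(b\widehat\Omega_G^{-1})},\qquad\Omega\in\mathcal P_G. \tag{1}
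$$

### 2.3 Posterior

The prior is updated with $L_n^\alpha$, for a fixed $\alpha\in(0,1)$. Write $R_n(\Omega)=L_n(\Omega)/L_n(\Omega^\star)$ and
$$
N_n(B)=\sum_Gp^{-a|G|}\int_{B\cap\mathcal P_G}R_n^\alpha(\Omega)\,\pi_n(\Omega\mid G)\,d\Omega . \tag{2}
$$
The posterior is $\Pi^n(B)=N_n(B)/D_n$, where $D_n$ is the total mass of the measure $N_n$.

## 3 Posterior concentration properties

### 3.1 Setup and assumptions

The dimension $p$, the true graph $G^\star$ and the true matrix $\Omega^\star\in\mathcal P_{G^\star}$ may all change with $n$. We retain two of Liu and Martin's three assumptions and omit decomposability.

**Assumption 1.** For some $c\in(0,1)$, $p\asymp n^c$. Also, $\varepsilon_n^2:=n^{-1}(p+|G^\star|)\log p\to0$.

**Assumption 2.** For a constant $\lambda_0\in(0,1]$, $\lambda_0I\preceq\Omega^\star\preceq\lambda_0^{-1}I$.

**Condition P.** The hyperparameters satisfy $2<\delta=O(1)$ and $\xi_n\propto p^m$, where the constants $m\ge0$ and $a$ obey $a>1+m\delta$. If $\delta$ varies with $n$, then $(\delta-2)^{-1}$ is bounded by a power of $n$.

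The last requirement holds for every fixed $\delta>2$. It is used tacitly in the original proof, and Section 3.3 shows that it cannot be dropped.

### 3.2 Recovery

We normalize the Hellinger distance by $H^2(f,g)=1-\int\sqrt{fg}$. For $K\ge1$, let
$$
\Theta_n^K(G^\star)=\{\Omega\in\mathcal P_{G^\star}:\ (K\xi_n)^{-1}I\preceq\Omega\preceq K\xi_nI\}.
$$
This set contains the whole sieve, so eigenvalues may vanish or diverge polynomially when $m>0$. With $K=\lambda_0^{-1}$, it contains every $\Omega^\star$ allowed by Assumption 2, even when $m=0$. Finally, let $F_n$ be the event that the sieve constraint is inactive at the true graph, meaning that $\widehat\Omega_{G^\star}$ maximizes $L_n$ over all of $\mathcal P_{G^\star}$.

**Theorem 1.** *Let Condition P and Assumption 1 hold, with $G^\star$ decomposable or not. There is a constant $M>0$ such that the sets $B_n=\{\Omega:H(p_{\Omega^\star},p_\Omega)>M\varepsilon_n\}$ satisfy, for every fixed $K\ge1$,*
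$$
\sup_{\Omega^\star\in\Theta_n^K(G^\star)}\mathsf E_{\Omega^\star}\Pi^n(B_n)\to0
\qquad\text{and}\qquad
\sup_{\Omega^\star\in\mathcal P_{G^\star}}\mathsf E_{\Omega^\star}\{\Pi^n(B_n)\,1_{F_n}\}\to0 . \tag{3}
$$
*Moreover, uniformly over all $\Omega^\star\in\mathcal P_{G^\star}$ that satisfy Assumption 2,*
$$
\mathsf E_{\Omega^\star}\Pi^n\{\Omega:\|\Omega-\Omega^\star\|_F>6\lambda_0^{-1}M\varepsilon_n\}\to0 . \tag{4}
$$

*Proof.* See Appendix A. ∎

### 3.3 Technical remarks

Conclusion (4) is the Frobenius assertion of Liu and Martin's Theorem 1, extended to all graphs. Their Hellinger assertion is printed with a supremum over $\mathcal P_{G^\star}$ and no indicator. However, their denominator bound uses the identity
$$
\operatorname{tr}(\widehat\Sigma\Omega)=\operatorname{tr}(\widehat\Omega_{G^\star}^{-1}\Omega)\quad\text{for all }\Omega\in\mathcal P_{G^\star}.
$$
This is the unconstrained likelihood equation, and it holds exactly on $F_n$. The second limit in (3) therefore covers every case to which that argument applies, and the first limit also allows the constraint to be active. The unrestricted assertion is false, as the next result shows. This result is not needed for Theorem 1.

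**Proposition 1.** *Fix $n\ge p\ge2$, the values of $a$, $\alpha$ and $\xi_n$, and a matrix $\Omega_1\in\mathcal P_{G^\star}$. Let $\Omega^\star=t\Omega_1$.*

*(a) If $t\to\infty$ with $\delta$ fixed, then $\mathsf E_{\Omega^\star}\Pi^n\{H(p_{\Omega^\star},p_\Omega)>r\}\to1$ for every $r<1$.*

*(b) If $t\downarrow0$ with $\delta$ fixed, or $\delta\downarrow2$ with $t$ fixed, then $\mathsf E_{\Omega^\star}\Pi^n\{\Omega\text{ is diagonal}\}\to1$.*

*Proof.* See Appendix B.5. ∎

By (a), the supremum of $\mathsf E_{\Omega^\star}\Pi^n(B_n)$ over $\mathcal P_{G^\star}$ equals one whenever $M\varepsilon_n<1$, whatever the graph. In (b), take $\Omega_1=I+\frac12(e_1e_2^\top+e_2e_1^\top)$. Every diagonal matrix is at Frobenius distance at least $2^{-1/2}$ from $\Omega_1$. By Lemma 4 below and scale invariance, it is also at Hellinger distance at least $1/13$ from every $t\Omega_1$. Thus some lower bound on the eigenvalues is needed too, and some lower bound on $\delta-2$ is needed even under Assumption 2. We do not claim that our particular bounds are the weakest possible.

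## 4 Concluding remarks

The proof uses only that $\mathcal P_G$ is a convex cone of dimension $p+|G|$ containing the identity. It needs no $G$-Wishart distribution theory, no consistency result for $\widehat\Omega_G$, and no tail bound beyond Markov's inequality. The denominator bound also holds for the prior with no sieve, which Liu and Martin recommend in practice. The numerator bound does use the sieve, so that prior would require a further argument.

## A Proof of Theorem 1

Write $\widehat\Omega=\widehat\Omega_{G^\star}$, $\nu=\alpha n/2$ and $k_G=\delta p/2+|G|$, and define
$$
T_n=\operatorname{tr}(\widehat\Omega^{-1}\Omega^\star)+\operatorname{tr}(\widehat\Sigma\widehat\Omega).
$$
Both terms are nonnegative. The following four inequalities hold for every $n$ and are proved in Appendix B. The first two control the denominator, the third controls the numerator, and the fourth changes the metric.

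**Lemma 1.** *For every $\Omega^\star\in\mathcal P_{G^\star}$ and every data set,*
$$
D_n\ge p^{-a|G^\star|}\,e^{-bT_n}\,(1+\nu T_n/b)^{-k_{G^\star}}.
$$

**Lemma 2.** *If $\Omega^\star\in\Theta_n^K(G^\star)$, then $T_n\le Kp+K^2\operatorname{tr}(\widehat\Sigma\Omega^\star)$. On $F_n$, this holds with $K=1$ for every $\Omega^\star\in\mathcal P_{G^\star}$.*

**Lemma 3.** *Let $\beta=\min(\alpha,1-\alpha)$. For every $\Omega^\star$ and $M>0$,*
$$
\mathsf E_{\Omega^\star}N_n(B_n)\le\exp\{-2\beta M^2n\varepsilon_n^2+\delta p\log\xi_n+\xi_n^2p^{2-a}\}.
$$

**Lemma 4.** *If $H=H(p_{\Omega^\star},p_\Omega)\le1/8$, then $\|\Omega-\Omega^\star\|_F\le6\lambda_{\max}(\Omega^\star)H$.*

We now deduce the theorem. Recall that $n\varepsilon_n^2=(p+|G^\star|)\log p$. Since $\delta$ is bounded and $\nu/b$ is at most a power of $p$, Lemma 1 gives
$$
D_n\ge e^{-C_1n\varepsilon_n^2}\quad\text{on the event }\{T_n\le p\log p\}.
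$$
Since $a>1+m\delta\ge1+2m$, we have $\xi_n^2p^{2-a}=O(p)$, so Lemma 3 gives
$$
\mathsf E_{\Omega^\star}N_n(B_n)\le e^{(C_2-2\beta M^2)n\varepsilon_n^2}.
$$
Both bounds hold for all large $n$, with constants $C_1,C_2$ free of $\Omega^\star$ and $M$. Choose $M$ so that $2\beta M^2=C_1+C_2+1$. Then
$$
\sup_{\Omega^\star\in\mathcal P_{G^\star}}\mathsf E_{\Omega^\star}\{\Pi^n(B_n)\,1(T_n\le p\log p)\}\le e^{-n\varepsilon_n^2}\to0 .
$$
Next, $\mathsf E_{\Omega^\star}\operatorname{tr}(\widehat\Sigma\Omega^\star)=p$. Lemma 2 and Markov's inequality therefore yield
$$
\mathsf P_{\Omega^\star}(T_n>p\log p)\le\frac{2K^2}{\log p},
\qquad
\mathsf P_{\Omega^\star}(F_n\cap\{T_n>p\log p\})\le\frac2{\log p},
$$
for $\Omega^\star\in\Theta_n^K(G^\star)$ and for $\Omega^\star\in\mathcal P_{G^\star}$, respectively. As $\Pi^n(B_n)\le1$, both limits in (3) follow.

Under Assumption 2, $\Omega^\star\in\Theta_n^K(G^\star)$ with $K=\lambda_0^{-1}$. Once $M\varepsilon_n\le1/8$, Lemma 4 places the set in (4) inside $B_n$. So (4) follows from the first limit in (3). ∎

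## B Other proofs

We use one property of the normalizing constant: for positive definite $A,B$ and $t>0$,
$$
A\preceq tB\quad\Longrightarrow\quad J_G(A)\ge J_G(tB)=t^{-k_G}J_G(B). \tag{5}
$$
The inequality holds pointwise for the integrands. The equality is the substitution $\Omega=U/t$, which contributes $t^{-bp}$ from the determinant and $t^{-(p+|G|)}$ from the measure.

### B.1 Proof of Lemma 1

In $D_n$, keep only the graph $G^\star$, and integrate only over the translate $\Omega^\star+\mathcal P_{G^\star}\subset\mathcal P_{G^\star}$. For $W\in\mathcal P_{G^\star}$, the inequalities $|\Omega^\star+W|\ge|\Omega^\star|$ and $|\Omega^\star+W|\ge|W|$ give, respectively,
$$
R_n^\alpha(\Omega^\star+W)\ge e^{-\nu\operatorname{tr}(\widehat\Sigma W)},
\qquad
\pi_n(\Omega^\star+W\mid G^\star)\ge e^{-b\operatorname{tr}(\widehat\Omega^{-1}\Omega^\star)}\,\pi_n(W\mid G^\star).
$$
Multiplying these and integrating over $W$, we obtain
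$$
D_n\ge p^{-a|G^\star|}\,e^{-bT_n}\,\frac{J_{G^\star}(b\widehat\Omega^{-1}+\nu\widehat\Sigma)}{J_{G^\star}(b\widehat\Omega^{-1})}.
$$
The positive semidefinite matrix $\widehat\Omega^{1/2}\widehat\Sigma\widehat\Omega^{1/2}$ has trace at most $T_n$, so $\widehat\Sigma\preceq T_n\widehat\Omega^{-1}$. Now apply (5) with $B=b\widehat\Omega^{-1}$ and $t=1+\nu T_n/b$. ∎

### B.2 Proof of Lemma 2

Let $\Omega_0\in\Theta_n(G^\star)$. Since $\widehat\Omega$ maximizes $\log L_n$ on this convex set, the derivative at $\widehat\Omega$ in the direction $\Omega_0-\widehat\Omega$ is nonpositive. That is, $\operatorname{tr}\{(\widehat\Omega^{-1}-\widehat\Sigma)(\Omega_0-\widehat\Omega)\}\le0$, or
$$
\operatorname{tr}(\widehat\Omega^{-1}\Omega_0)+\operatorname{tr}(\widehat\Sigma\widehat\Omega)\le p+\operatorname{tr}(\widehat\Sigma\Omega_0). \tag{6}
$$
On $F_n$, the same reasoning gives (6) for all $\Omega_0\in\mathcal P_{G^\star}$. Taking $\Omega_0=\Omega^\star$ proves both claims with $K=1$.

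For $K>1$, let $f$ be the affine function sending $(K\xi_n)^{-1}$ to $\xi_n^{-1}$ and $K\xi_n$ to $\xi_n$. The inequalities $\lambda/K\le f(\lambda)\le K\lambda$ hold at these two points, and hence between them. The matrix $\Omega_0=f(\Omega^\star)$ is a linear combination of $\Omega^\star$ and $I$, so it has the required zeros. Its eigenvalues show that $\Omega_0\in\Theta_n(G^\star)$ and $K^{-1}\Omega^\star\preceq\Omega_0\preceq K\Omega^\star$. Thus the left side of (6) is at least $T_n/K$, and the right side is at most $p+K\operatorname{tr}(\widehat\Sigma\Omega^\star)$. ∎

### B.3 Proof of Lemma 3

Since $\xi_n^{-1}I\preceq\widehat\Omega_G^{-1}\preceq\xi_nI$, formula (1) and inequality (5) with $t=\xi_n^2$ give
$$
\pi_n(\Omega\mid G)\le\xi_n^{2k_G}w_G(\Omega),
\qquad
w_G(\Omega)=\frac{|\Omega|^be^{-b\operatorname{tr}(\Omega)/\xi_n}}{J_G(bI/\xi_n)}.
$$
Here $w_G$ is a probability density on $\mathcal P_G$ that does not depend on the data.

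For densities $f$ and $g$, the weighted arithmetic–geometric mean inequality gives
$$
f^\alpha g^{1-\alpha}\le2\beta\sqrt{fg}+(\alpha-\beta)f+(1-\alpha-\beta)g,
$$
so $\int f^\alpha g^{1-\alpha}\le1-2\beta H^2(f,g)$. Hence, for $\Omega\in B_n$,
$$
\mathsf E_{\Omega^\star}R_n^\alpha(\Omega)=\Big(\int p_\Omega^\alpha\,p_{\Omega^\star}^{1-\alpha}\Big)^n\le e^{-2\beta M^2n\varepsilon_n^2}.
$$
By (2) and Tonelli's theorem, $\mathsf E_{\Omega^\star}N_n(B_n)$ is at most $e^{-2\beta M^2n\varepsilon_n^2}$ times
$$
\sum_Gp^{-a|G|}\xi_n^{\delta p+2|G|}=\xi_n^{\delta p}(1+\xi_n^2p^{-a})^{\binom p2}\le\xi_n^{\delta p}\exp(\xi_n^2p^{2-a}).
$$
This is the stated bound. ∎

### B.4 Proof of Lemma 4

Let $d_1,\ldots,d_p$ be the eigenvalues of $A=(\Omega^\star)^{-1/2}\Omega(\Omega^\star)^{-1/2}$, and put $u=\|A-I\|_F$. Then $d_i\le1+u$ and $\|\Omega-\Omega^\star\|_F\le\lambda_{\max}(\Omega^\star)\,u$. A Gaussian integral gives $1-H^2=|A|^{1/4}\,|(I+A)/2|^{-1/2}$, so
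$$
(1-H^2)^{-4}=\prod_{i=1}^p\Big\{1+\frac{(d_i-1)^2}{4d_i}\Big\}\ge1+\frac{u^2}{4(1+u)}. \tag{7}
$$
For $H\le1/8$, the left side is at most $(1-4H^2)^{-1}\le1+\frac92H^2$. Therefore $u^2/(1+u)\le18H^2<1/2$. This forces $u<1$, and then $u^2\le36H^2$. ∎

### B.5 Proof of Proposition 1

Write $X_i=t^{-1/2}Z_i$, where the $Z_i$ are independent $\mathsf N_p(0,\Omega_1^{-1})$ vectors. Their sample covariance $S$ is almost surely positive definite. By bounded convergence, it suffices to prove the limits for each such $S$. The posterior density of $(G,\Omega)$ is proportional to
$$
q(G,\Omega)=\frac{p^{-a|G|}\,b^{k_G}}{J_G(\widehat\Omega_G^{-1})}\,|\Omega|^{\nu+b}\exp\big[-\operatorname{tr}\{(\nu S/t+b\widehat\Omega_G^{-1})\Omega\}\big].
$$
There are finitely many graphs, and always $\xi_n^{-1}I\preceq\widehat\Omega_G^{-1}\preceq\xi_nI$. In particular, $J_G(\widehat\Omega_G^{-1})$ lies between $J_G(\xi_nI)$ and $J_G(I/\xi_n)$, so it stays away from $0$ and $\infty$ in each of the three limits.

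(a) For $t\ge1$ we have $0\preceq S/t\preceq S$, so $q$ lies between two positive integrable functions that do not depend on $t$. The posterior density is therefore dominated by a fixed integrable function. For each fixed $\Omega$, the equality in (7) shows that $H(p_{t\Omega_1},p_\Omega)\to1$ as $t\to\infty$. Dominated convergence gives $\Pi^n\{H\le r\}\to0$.

(b) Substituting $\Omega=tU$ gives
$$
\int_{\mathcal P_G}q(G,\Omega)\,d\Omega=\frac{p^{-a|G|}\,t^{\nu p}\,(tb)^{k_G}}{J_G(\widehat\Omega_G^{-1})}\int_{\mathcal P_G}|U|^{\nu+b}\exp\big[-\operatorname{tr}\{(\nu S+tb\widehat\Omega_G^{-1})U\}\big]\,dU .
$$
In both cases $tb\to0$, and the last integral has a finite positive limit by dominated convergence. The posterior odds of $G$ against the empty graph are thus $O\{(tb)^{|G|}\}$, which tends to zero whenever $G$ has an edge. ∎
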